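# How long do theory updates remember their history?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the abductive framework of Sakama and Inoue, a theory update replaces a logic program by a maximal consistent set of old and new rules that contains the new ones. An update may have several solutions, whose answer sets can be represented by a single program. This paper determines how far that representation extends to sequences of updates on finite ground programs. Call a sequence a *round* if it inserts every rule under consideration at least once. Without negation as failure (NAF), the set of possible outcomes is determined by the last two rounds. One NAF-literal can destroy this property. There are programs with $m$ rules and one NAF-literal such that inserting the rules one at a time, in a fixed cyclic order, first makes a given atom true in all outcomes after $2^{2^{\Omega(m)}}$ rounds. With two insertion orders, the answer sets of the outcomes can record which order was used in each of the last $2^{\Omega(m)}$ rounds. The worst-case size of any representation then grows linearly for exponentially many rounds, and we give a single program that meets this bound up to a factor polynomial in $m$. Finally, deciding whether some sequence of given updates makes a literal true in all outcomes is NEXPTIME-complete without NAF. With NAF it is EXPSPACE-complete, already for three update programs sharing one NAF-literal, while for two update programs it lies in the polynomial hierarchy.

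## 1 Introduction

### 1.1 Theory updates

Sakama and Inoue (2003) treat several kinds of knowledge base change as instances of extended abduction. One of them is the *theory update* of a program $P$ by a program $Q$. Its solutions are the maximal consistent programs between $Q$ and $P\cup Q$. As they observe, this is close to the batch insertion of Fagin *et al.* (1986), with nonmonotonic programs in place of first-order theories.

Two features of their approach matter here. First, there is no need to choose among the solutions. Their Theorem 5.4 gives one program of linear size whose answer sets, filtered by a maximality condition, are the answer sets of all solutions. Second, an update looks only at the current program and the new one. In their Section 7.3 they contrast this with approaches based on causal rejection, which consult the history of updates.

These features suggest that the possible outcomes of a long sequence of updates should also have a small representation, at least when the same rules keep arriving. We show that this is true in monotonic logic once every rule has been repeated, and that it fails for logic programs.

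### 1.2 Repeated updates

Suppose that an empty knowledge base receives the following rules, one at a time. The vocabulary is that of an example by Alferes *et al.* (2000).

$$
\begin{aligned}
R_1:&\quad tv\_on\leftarrow,\\
R_2:&\quad power\_failure\leftarrow,\\
R_3:&\quad \neg power\_failure\leftarrow,\\
R_4:&\quad \leftarrow tv\_on,\ power\_failure.
\end{aligned}
$$

The only outcome is $\{R_1,R_3,R_4\}$, so the TV is on. Now let the same rules arrive again in the same order. This time $R_4$ is present when $R_2$ arrives, and either $R_1$ or $R_4$ has to go. The second round therefore ends with two outcomes, $\{R_1,R_3,R_4\}$ and $\{R_3,R_4\}$. Further rounds leave this set unchanged.

Repeating a sequence of updates can thus change its effect. Our question is how long such changes can continue, and how much of the past the outcomes can retain.

### 1.3 The purpose of this paper

We answer this question for finite ground programs.

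1. **Without NAF, the past is forgotten.** If every rule involved, including those of the initial program, is inserted in each of the last two rounds, then nothing before those rounds affects the set of outcomes (Theorem 3.3). The example above shows that one round is not enough.

2. **With one NAF-literal, the period can be doubly exponential.** Inserting $m$ rules one at a time in a fixed cyclic order can make the set of outcomes cycle with period $2^{2^{\Omega(m)}}$ (Theorem 5.1). No period exceeds $2^{2^m}$.

3. **The single-program representation extends to sequences, but must grow with them.** For $t$ updates over a set $U$ of rules, a program of size $O(t\|U\|)$ suffices (Theorem 5.2). With $m$ rules and one NAF-literal, any representation needs one bit per round in the worst case, for $2^{\Omega(m)}$ rounds (Theorem 5.3). This bound uses no complexity-theoretic assumption.

4. **Finding a successful sequence is hard.** Deciding whether some sequence of given updates makes a literal true in all outcomes is NEXPTIME-complete without NAF and EXPSPACE-complete with it. The latter holds for three update programs, whereas for two the problem is in $\Pi_3^P$ (Section 6).

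These results concern the set of *all* outcomes. An agent that commits to one solution at each step stores only one subset of the rules.

Section 2 fixes the terminology, and Section 3 treats programs without NAF. Section 4 simulates automata by theory updates. The bounds on periods and representations are derived in Section 5, and the complexity results in Section 6. Section 7 discusses earlier work, and Section 8 summarizes.

## 2 Preliminaries

### 2.1 Extended disjunctive programs

A *program* is a finite set of ground rules

$$L_1;\cdots;L_l\leftarrow L_{l+1},\ldots,L_p,\ not\,L_{p+1},\ldots,not\,L_q,$$

where each $L_i$ is an atom or the strong negation of an atom. Programs are interpreted under the answer set semantics (Gelfond and Lifschitz 1991). An expression $not\,L$ is an *NAF-literal*, and a program without NAF-literals is *not-free*. A rule with $l=0$ is a *constraint*. The fact $L\leftarrow$ is written $L$. A program in which always $l\le 1$ is an *extended logic program* (ELP).

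We write $\mathcal L_P$ for the set of literals over the atoms of $P$, and $AS(P)$ for the set of answer sets of $P$ that contain no complementary pair. The program is *consistent* if $AS(P)\neq\emptyset$. It then *entails* a literal $G$ if $G$ belongs to every member of $AS(P)$. The size $\|P\|$ is the number $|P|$ of rules plus the number of literal occurrences.

We use two standard consequences of the definition of answer sets.

- **(F1)** A not-free program is consistent iff some set of literals without a complementary pair satisfies all its rules. Hence every subset of a consistent not-free program is consistent.
- **(F2)** Let $K$ be an ELP in which NAF occurs only in constraints. Let $Cn(K)$ be the least set of literals closed under its other rules. Then $K$ is consistent iff $Cn(K)$ has no complementary pair and satisfies the constraints. In that case $AS(K)=\{Cn(K)\}$.

### 2.2 Histories and outcomes

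**Definition 2.1 (theory updates; Sakama and Inoue 2003).** For programs $P$ and $Q$, let $P\circ Q$ be the set of inclusion-maximal programs among the consistent $K$ with $Q\subseteq K\subseteq P\cup Q$.

When $Q$ is a singleton, this is their insertion of a rule. Since programs are finite, we have the following *extension property*:

> Every consistent $A$ with $Q\subseteq A\subseteq P\cup Q$ is included in a member of $P\circ Q$.

**Definition 2.2 (histories and outcomes).** A *history* is a finite sequence $h=Q_1\cdots Q_t$ of consistent programs. We put $rules(h)=Q_1\cup\cdots\cup Q_t$.

A *run* of $h$ from a consistent program $P$ is a sequence $K_0,\ldots,K_t$ with $K_0=P$ and $K_s\in K_{s-1}\circ Q_s$ for $1\le s\le t$. Its last member is an *outcome*. The set of outcomes is $Out(P,h)$, and

$$AS(P,h)=\bigcup_{K\in Out(P,h)}AS(K).$$

The history *establishes* a literal $G$ from $P$ if every outcome entails $G$.

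Outcomes always exist, by the extension property. Note also that $Out(P,h_1h_2)$ is the union of the sets $Out(K,h_2)$ for $K\in Out(P,h_1)$.

**Definition 2.3 (rounds).** A *round* over a program $U$ is a history $h$ with $rules(h)=U$. It is *simple* if it consists of the singletons $\{R\}$ for $R\in U$, each occurring exactly once.

The program $U$ itself will usually be inconsistent.

## 3 Updates without negation as failure

All programs in this section are not-free. Disjunction, strong negation and constraints are allowed.

### 3.1 Forgetting in two rounds

We first determine which sets of rules can survive together. For a history $h=Q_1\cdots Q_t$ and a program $A$, put

$$A_s=A\setminus(Q_{s+1}\cup\cdots\cup Q_t)\qquad(0\le s\le t).$$

We say that $A$ *passes* $h$ if $A_s\cup Q_s$ is consistent for $1\le s\le t$.

**Lemma 3.1 (surviving sets).** *Some member of $Out(P,h)$ includes $A$ iff $A$ passes $h$ and $A\setminus rules(h)\subseteq P$.*

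*Proof.* Let $K_0,\ldots,K_t$ be a run with $A\subseteq K_t$. No rule of $A_s$ is inserted after step $s$, so $A_s\subseteq K_s$. Thus $A_0\subseteq P$. For $s\ge1$ we also have $Q_s\subseteq K_s$, so $A_s\cup Q_s$ is consistent by (F1).

Conversely, we construct a run with $A_s\subseteq K_s$ for all $s$. This holds for $s=0$ by assumption. If it holds for $s-1$, the consistent program $A_s\cup Q_s=A_{s-1}\cup Q_s$ is included in $K_{s-1}\cup Q_s$. The extension property gives $K_s$. ∎

The lemma describes only the maximal outcomes. As Section 1.2 shows, there can be others. The next lemma deals with them.

**Lemma 3.2 (additional rules).** *Let $K\subseteq K'$ be consistent programs with $K'\setminus K\subseteq rules(h)$. Then $Out(K,h)\subseteq Out(K',h)$.*

*Proof.* Let $K_0,\ldots,K_t$ be a run of $h=Q_1\cdots Q_t$ from $K$. We construct a run $K'_0,\ldots,K'_t$ from $K'$ with $K_s\subseteq K'_s$. Given $K'_{s-1}$, we have $Q_s\subseteq K_s\subseteq K'_{s-1}\cup Q_s$, so $K_s$ extends to some $K'_s\in K'_{s-1}\circ Q_s$.

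The program $K'_s\cap(K_{s-1}\cup Q_s)$ is consistent by (F1) and includes $K_s$. By the maximality of $K_s$, it equals $K_s$. Therefore

$$K'_s\setminus K_s\ \subseteq\ (K'_{s-1}\setminus K_{s-1})\setminus Q_s .$$

It follows that $K'_t\setminus K_t\subseteq(K'\setminus K)\setminus rules(h)=\emptyset$. ∎

**Theorem 3.3 (forgetting in two rounds).** *Let $U$ be not-free, let $P\subseteq U$ be consistent, and let $h_0$ be a history with $rules(h_0)\subseteq U$. For any rounds $h_1,h_2$ over $U$,*

$$Out(P,h_0h_1h_2)=Out(\emptyset,h_1h_2).$$

*Proof.* It suffices to show that $Out(P_1,h_1h_2)\subseteq Out(P_2,h_1h_2)$ for all consistent $P_1,P_2\subseteq U$.

Let $K\in Out(P_1,h_1)$. By Lemma 3.1, $K$ passes $h_1$. Since $K\setminus rules(h_1)=\emptyset$, the same lemma gives $K'\in Out(P_2,h_1)$ with $K\subseteq K'$. As $K'\subseteq U=rules(h_2)$, Lemma 3.2 yields

$$Out(K,h_2)\subseteq Out(K',h_2)\subseteq Out(P_2,h_1h_2).\qquad∎$$

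### 3.2 Shortening histories

A history need not consist of rounds, and the initial program may contain rules that are never inserted. Even then, a long history is not needed to establish a literal.

**Theorem 3.4 (short histories).** *Let $P$ be consistent and not-free, and let $h$ be a history of not-free programs with at most $k$ distinct members. Then $h$ has a subsequence $h'$ of length less than $3\,(k+1)!$ such that $Out(P,h')\subseteq Out(P,h)$. In particular, $h'$ establishes every literal that $h$ establishes.*

*Proof.* For a history $g$, let $last(g)$ be obtained by keeping only the last occurrence of each program. If $Q_s=Q_{s'}$ with $s<s'$, then $A_s\cup Q_s\subseteq A_{s'}\cup Q_{s'}$. Moreover, the same programs follow a last occurrence in $g$ and in $last(g)$. By (F1), a program passes $g$ iff it passes $last(g)$.

We claim that

$$last(h_0)=last(h_0h_1)\ \text{ and }\ rules(h_1)\subseteq rules(h_2)$$

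imply $Out(P,h_0h_2)\subseteq Out(P,h_0h_1h_2)$. Let $K\in Out(P,h_0)$. Then $K$ passes $h_0$, hence $h_0h_1$, hence its suffix $h_1$. Lemma 3.1, with initial program $K$, gives $K'\in Out(K,h_1)$ with $K\subseteq K'$. Since $K'\setminus K\subseteq rules(h_1)\subseteq rules(h_2)$, Lemma 3.2 gives $Out(K,h_2)\subseteq Out(K',h_2)$. This proves the claim.

Let $h'$ be a shortest subsequence of $h$ with $Out(P,h')\subseteq Out(P,h)$. Label each factorization $h'=g_1g_2$ by $last(g_1)$ and the number of distinct programs in $g_2$. If two factorizations had the same label, the claim would allow us to remove the segment between them. So all labels differ. There are $\sum_{i=0}^k k!/i!<3\,k!$ possible first components and $k+1$ possible second components. ∎

## 4 Simulating automata through theory updates

Neither Theorem 3.3 nor Theorem 3.4 survives the addition of the single constraint

$$I:\quad\leftarrow e,\ not\,d.$$

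We show this by making theory updates simulate automata with exponentially many states. The constraint $I$ is the only rule with NAF in either simulation, so (F2) applies to both.

### 4.1 Automata

**Definition 4.1 (automata).** An *automaton* $\mathcal M$ has state set $\{0,1\}^n$, a start state $x_0$, and a function

$$\delta:\{0,1\}^n\times\{0,1\}\times\{0,1\}\to\{0,1\}^n$$

given by a circuit of binary AND and OR gates and NOT gates. Its size $\|\mathcal M\|$ is $n$ plus the number of gates.

For an input letter $\sigma\in\{0,1\}$, the *$\sigma$-successors* of $x$ are $\delta(x,\sigma,0)$ and $\delta(x,\sigma,1)$. The last argument is thus a nondeterministic choice. We write $Reach(w)$ for the set of states reachable from $x_0$ on the word $w$. A state is *good* if its first bit is 1. The automaton *accepts* $w$ if every state in $Reach(w)$ is good.

We use the familiar dual-rail form of a circuit (Goldschlager 1977). Each bit $a$ is carried by two wires $a^0,a^1$, where $a^b$ is true iff $a=b$. Negation exchanges the two wires. By De Morgan's laws, each AND or OR gate becomes one AND gate and one OR gate. The resulting circuit is monotone and of linear size.

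### 4.2 Updates with a rule

When rules are inserted singly, any rule but the newest may be deleted to resolve a conflict. This includes the rules that perform the simulation. We arrange that such a deletion can only leave too many facts in place. In a monotone dual-rail circuit, an error of this kind never produces the code of an unreachable state.

Let $X=\{r_i^b\mid 1\le i\le n,\ b\in\{0,1\}\}$ be a set of atoms. A state $x$ is coded by the set of facts $X(x)=\{r_i^b\mid \text{bit } i \text{ of } x \text{ is } b\}$.

**Theorem 4.1 (simulation by simple rounds).** *For every automaton $\mathcal M$ there are an ELP $U\supseteq X$ of size $O(\|\mathcal M\|)$, with one occurrence of NAF, and two simple rounds $\rho_0,\rho_1$ over $U$ with the following properties. Put $P=X(x_0)$, and put $\rho_w=\rho_{\sigma_1}\cdots\rho_{\sigma_\ell}$ for $w=\sigma_1\cdots\sigma_\ell$. Then:*

1. *$x\in Reach(w)$ iff $S\cap X=X(x)$ for some $S\in AS(P,\rho_w)$.*
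2. *$\mathcal M$ accepts $w$ iff $\rho_w$ establishes $r_1^1$ from $P$.*

*Proof.* Take the dual-rail circuit for $\delta$. Its input wires are $r_i^b$ for the state, $z^0,z^1$ for the letter, and $c^0,c^1$ for the choice. By adding gates of the form $a\wedge a$, we may assume that its output wires $o_i^b$ are distinct gates.

List the gates in topological order, and append the assignments $r_i^b:=o_i^b\wedge o_i^b$. This gives a list of instructions

$$y_j:=a_j\wedge b_j\quad\text{or}\quad y_j:=a_j\vee b_j\qquad(1\le j\le p),$$

in which the $y_j$ are distinct and $y_j\notin\{a_j,b_j\}$. Regard every wire as an atom, except that $z^1$ and $z^0$ are the complementary literals $z$ and $\neg z$. A wire is *true in* a program if it is one of its facts.

Let $C$ be the constraint $\leftarrow c^0,c^1$. For each $j$, take a new atom $on_j$ and define

$$
\begin{aligned}
E_j&=(e\leftarrow on_j,\,y_j),\\
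D_j&=\{\,d\leftarrow on_j,\,a_j,\,b_j\,\}&&\text{for a conjunction},\\
D_j&=\{\,d\leftarrow on_j,\,a_j,\quad d\leftarrow on_j,\,b_j\,\}&&\text{for a disjunction}.
\end{aligned}
$$

The round $\rho_\sigma$ starts with the *prologue*

$$z^{1-\sigma},\quad z^{\sigma},\quad c^0,\quad c^1,\quad C,\quad I.$$

It continues, for $j=1,\ldots,p$, with the *block*

$$y_j,\quad E_j,\quad\text{the rules of }D_j,\quad on_j,\quad\neg on_j .$$

Let $U$ be the set of all these rules. Each is consistent by itself and occurs once in $\rho_\sigma$.

By (F2), a program $K\subseteq U$ containing at most one of the facts $on_j$ is inconsistent iff one of the following holds:

- $K$ includes $\{z,\neg z\}$, $\{c^0,c^1,C\}$, or some $\{on_j,\neg on_j\}$;
- $K$ includes some $\{on_j,y_j,E_j,I\}$, and $d\notin Cn(K)$.

Call $K$ *idle* if it is consistent and contains no fact $on_j$. The program $P$ is idle.

*The prologue.* Start from an idle program. The first two insertions leave $z^\sigma$ present and $z^{1-\sigma}$ absent.

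The next three insertions can delete only members of $\{c^0,c^1,C\}$. Just before $C$ is inserted, $c^1$ is present. Inserting $C$ deletes one of $c^0,c^1$ if both are present, and deletes nothing otherwise. So exactly one of them remains. Either can remain, because a conflict at the insertion of $c^1$ can be resolved by deleting $C$.

Finally, $I$ is added without conflict. The result is idle, and no other wire has changed.

*A block.* Start block $j$ from an idle program $K$. The rules $y_j$, $E_j$ and those of $D_j$ are added without conflict. Inserting $on_j$ deletes $\neg on_j$, if present, and there are two cases.

- If the right-hand side of instruction $j$ is true in $K$, or if $I\notin K$, the remaining program is consistent. It is the only solution.
- Otherwise $d$ is not derivable in any of its subsets. There are exactly three solutions, which additionally delete $y_j$, $E_j$ and $I$, respectively.

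Inserting $\neg on_j$ then deletes $on_j$ and nothing else, and the result is idle. Consequently:

(i) Every run of the block leaves all wires other than $y_j$ unchanged. It leaves $y_j$ true whenever the right-hand side is true.

(ii) If $I\in K$, some run of the block keeps $I$ and gives $y_j$ exactly the value of the right-hand side.

*A whole round.* Start $\rho_\sigma$ from an idle program $K$. Suppose first that $K\cap X=X(x)$. For either choice $\kappa$, the prologue can leave $c^\kappa$, and by (ii) all instructions can then be executed exactly. So some outcome $K'$ has $K'\cap X=X(\delta(x,\sigma,\kappa))$.

Suppose next only that $K\supseteq X(x)$. Take any run, and let its prologue leave $c^\kappa$. Compare it with the exact execution on $(x,\sigma,\kappa)$. Each gate is assigned before it is read. By (i), monotonicity and induction on $j$, whenever instruction $j$ gives true in the exact execution, $y_j$ is true after block $j$. So the outcome includes $X(\delta(x,\sigma,\kappa))$.

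Induction on $w$ now gives:

(a) For each $x\in Reach(w)$, some $K\in Out(P,\rho_w)$ has $K\cap X=X(x)$.

(b) Each $K\in Out(P,\rho_w)$ includes $X(x)$ for some $x\in Reach(w)$.

Atoms of $X$ occur as heads only in facts, so $Cn(K)\cap X=K\cap X$. Also, $X(x)\subseteq X(x')$ implies $x=x'$. Both assertions follow from (a) and (b). ∎

### 4.3 Updates with programs

Theorem 4.1 prescribes the order of insertions. With larger updates we can control the effect of *every* history, using only three programs.

**Theorem 4.2 (simulation by three programs).** *From an automaton $\mathcal M$ one can compute in polynomial time an atom $G$ and consistent ELPs $P,Q_0,Q_1,Q_2$ of size $O(\|\mathcal M\|)$, in which $I$ is the only rule with NAF, such that:*

1. *Some history over $\{Q_0,Q_1,Q_2\}$ establishes $G$ from $P$ iff $\mathcal M$ accepts some word.*
2. *Every such history is at least as long as a shortest accepted word.*

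*Proof.* We may assume that the start state $x_0$ has only one 1-successor $y_0$. Otherwise, add a new start state that is not good and whose only successor, on either letter, is the old start state. This merely prefixes an arbitrary letter to each accepted word.

In this proof, $(i,j,k)$ ranges over the permutations of $(0,1,2)$. Put $\sigma_{ij}=1$ if $j\equiv i+1\pmod 3$, and $\sigma_{ij}=0$ otherwise. Then $\sigma_{ji}=1-\sigma_{ij}$.

Take three disjoint copies $X_0,X_1,X_2$ of $X$, and write $r_{i,l}^b$ for the copy of $r_l^b$ in $X_i$. We call $\{r_{i,l}^0,r_{i,l}^1\}$ a *clash*. Let $T_{ij}$ be a definite program of size $O(\|\mathcal M\|)$, with private auxiliary atoms, that reads only $X_k\cup X_i$ and has the following property. From a clash-free set $Y\subseteq X_k\cup X_i$ of facts, it derives the atom $next_{ij}$ iff

$$Y=X_k(x)\cup X_i(y)\quad\text{for some }x\text{ and some }\sigma_{ij}\text{-successor }y\text{ of }x.$$

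To obtain $T_{ij}$, take the dual-rail circuit for the successor relation, conjoin it with the test that every bit has a true wire, and write its gates as rules.

Let $B$ consist of $I$, the programs $T_{ij}$, and all rules

$$
\begin{aligned}
&\leftarrow on_j,\,on_i, &&(1)\\
&\leftarrow on_j,\,p_{ik}, &&(2)\\
&\leftarrow on_j,\,r_{i,l}^0,\,r_{i,l}^1, &&(3)\\
e&\leftarrow on_j,\,r_{i,l}^b, &&(4)\\
d&\leftarrow on_j,\,p_{ij},\,next_{ij}, &&(5)\\
G&\leftarrow on_j,\,p_{ij},\,r_{k,1}^1. &&(6)
\end{aligned}
$$

The atom $p_{ij}$ will tell $Q_j$ that the preceding update was $Q_i$. Define

$$
\begin{aligned}
Q_j&=B\cup X_j\cup\{on_j,\,p_{ji},\,p_{jk}\},\\
K_{ij}(x,y)&=Q_j\cup\{p_{ij}\}\cup X_k(x)\cup X_i(y),
\end{aligned}
$$

where $y$ is a $\sigma_{ij}$-successor of $x$. Neither program violates (1)–(3). The first does not derive $e$, and the second derives $d$, so both are consistent. By (6), $K_{ij}(x,y)$ entails $G$ iff $x$ is good.

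We claim that

$$
\begin{aligned}
K_{ij}(x,y)\circ Q_j&=\{K_{ij}(x,y)\},\\
K_{ij}(x,y)\circ Q_k&=\{K_{jk}(y,y')\mid y'\text{ is a }\sigma_{jk}\text{-successor of }y\},\\
K_{ij}(x,y)\circ Q_i&=\{K_{ji}(x,y')\mid y'\text{ is a }\sigma_{ji}\text{-successor of }x\}.
\end{aligned}
$$

The first equation is immediate. For the others, let $Q_{j'}$ with $j'\ne j$ be the update, and let $j''$ be the remaining index. The old program contains all of $X_j$. From $X_{j''}$ it contains exactly $X_{j''}(v)$, where $v=y$ if $j'=k$, and $v=x$ if $j'=i$.

Consider a consistent $K$ with $Q_{j'}\subseteq K\subseteq K_{ij}(x,y)\cup Q_{j'}$. By (1) and (2),

$$K\setminus Q_{j'}\subseteq\{p_{jj'}\}\cup X_j\cup X_{j''}(v).$$

By (3), this difference contains no clash. If it meets $X_j\cup X_{j''}$, then (4) derives $e$, and $I$ requires $d$. Since $p_{j''j'}$ is absent, (5) requires $p_{jj'}$ and $next_{jj'}$. This means that $K=K_{jj'}(v,y')$ for a $\sigma_{jj'}$-successor $y'$ of $v$.

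The only other candidates are $Q_{j'}$ and $Q_{j'}\cup\{p_{jj'}\}$. They are not maximal, because $v$ has a successor. The programs $K_{jj'}(v,y')$ are pairwise incomparable, so the claim follows.

Let $\mathcal K_{ij}(w)$ be the set of all programs $K_{ij}(x,y)$ with $x\in Reach(w)$. Put $P=K_{01}(x_0,y_0)$, so that $\{P\}=\mathcal K_{01}(\varepsilon)$. By the claim, updating the members of $\mathcal K_{ij}(w)$ by $Q_j$, $Q_k$ or $Q_i$ gives, respectively,

$$\mathcal K_{ij}(w),\qquad\mathcal K_{jk}(w\sigma_{ij}),\qquad\mathcal K_{ji}(w).$$

Thus the set of outcomes of a history of length $t$ has the form $\mathcal K_{ij}(w)$ with $|w|\le t$. The history establishes $G$ iff $w$ is accepted. Every word arises in this way, since $Q_k$ appends $\sigma_{ij}$ and $Q_iQ_k$ appends the other letter. ∎

The number three cannot be lowered.

**Proposition 4.3 (two update programs).** *Let $P,Q,Q'$ be arbitrary consistent programs. Every history over $\{Q,Q'\}$ has the same outcomes from $P$ as an alternating history of length at most $2|P|+5$.*

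*Proof.* Repeating an update immediately has no effect, so we may assume that the history alternates. For a run $K_0,\ldots,K_t$, put $A_s=K_s\setminus(Q\cup Q')$. These sets form a decreasing chain of subsets of $P$.

For $s\ge1$, the union of $K_s$ with the next update is $A_s\cup Q\cup Q'$. Hence the possible values of $K_{s+1}$ depend only on $A_s$ and the parity of $s$.

Let $t\ge2|P|+4$. Among $A_1,A_3,\ldots,A_{2|P|+3}$, two consecutive sets are equal, say $A_s=A_{s+2}$ with $s+2<t$. The pair $K_{s+1},K_{s+2}$ can then be removed or repeated, giving a run with the same outcome. So the alternating histories of lengths $t$ and $t+2$ with the same first member have the same outcomes. ∎

## 5 Lower bounds

### 5.1 Periods

By Theorem 3.3, if a round over a not-free program $U$ is repeated, starting from a consistent subset of $U$, the set of outcomes is constant from the second round on. With one NAF-literal it need never become constant.

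**Theorem 5.1 (doubly exponential period).** *For every $n\ge3$ there are an ELP $U$ of size $O(n)$ with one occurrence of NAF, a consistent set $P\subseteq U$ of facts, an atom $G$, and a simple round $\rho$ over $U$ such that $\rho^\ell$ establishes $G$ from $P$ iff $\ell$ is a positive multiple of*

$$\Lambda_n=\operatorname{lcm}(1,2,\ldots,2^n)\ \ge\ 2^{2^n}.$$

*Proof.* Let $N=2^n$. Consider an automaton that ignores its input letters. It has states $wait(q)$ for $0\le q<N$ and $cycle(q,i)$ for $0\le i<q\le N$. It starts in $wait(0)$ and moves as follows.

- From $wait(q)$ it can move to $cycle(q+1,0)$ and, if $q+1<N$, to $wait(q+1)$.
- From $cycle(q,i)$ it moves to $cycle(q,(i+1)\bmod q)$.

The good states are the states $cycle(q,0)$. Write the counters in binary, after a first bit that marks the good states. A transition needs a fixed number of increments, comparisons and selections on $O(n)$ bits, so the automaton has size $O(n)$.

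After $\ell$ letters, the reachable states are $cycle(q,\ell\bmod q)$ for $1\le q\le\min(\ell,N)$, together with $wait(\ell)$ if $\ell<N$. They are all good iff $\ell$ is a positive multiple of $\Lambda_n$. Apply Theorem 4.1 with $\rho=\rho_0$.

The inequality is Nair's bound $\operatorname{lcm}(1,\ldots,N)\ge2^N$ for $N\ge7$ (Nair 1982). ∎

The order of growth is optimal. If $P\cup rules(\rho)$ has $m$ rules, the sets $Out(P,\rho^\ell)$ take at most $2^{2^m}$ values, and each determines the next.

Applying Theorem 4.2 to the same automaton gives three update programs of size $O(n)$ that can establish $G$, but only by histories of length at least $2^{2^n}$. In the not-free case, if three update programs can establish a literal at all, fewer than 72 updates suffice by Theorem 3.4.

### 5.2 Representing the outcomes in a single program

Let $\Delta$ be a set of atoms of a program $\Pi$. An answer set $S\in AS(\Pi)$ is *$\Delta$-maximal* if no $T\in AS(\Pi)$ satisfies $S\cap\Delta\subsetneq T\cap\Delta$. This is the sense in which Sakama and Inoue use the term in the proof of their Theorem 5.4 and the example following it.

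For $U=P\cup rules(h)$, we say that $(\Pi,\Delta)$ *represents* $(P,h)$ if

$$AS(P,h)=\{\,S\cap\mathcal L_U\mid S\text{ is a }\Delta\text{-maximal answer set of }\Pi\,\}.$$

Their theorem treats histories of length one. We first extend it, using their technique of naming rules. As in their paper, $abd(a)$ denotes the two rules $a\leftarrow not\,\overline a$ and $\overline a\leftarrow not\,a$.

**Theorem 5.2 (a single program for a history).** *Let $P$ be a consistent program, $h=Q_1\cdots Q_t$ a history with $t\ge1$, and $U=P\cup rules(h)$. Then $(P,h)$ is represented by a pair $(\Pi,\Delta)$ with $\|\Pi\|=O(t\,\|U\|)$.*

*Proof.* For each $s=1,\ldots,t$, take a fresh copy of the language, marked by a superscript $s$. Let $\Pi_s$ contain the following rules for each $R=(\Sigma\leftarrow\Gamma)\in U$:

$$
\begin{aligned}
&\Sigma^s\leftarrow\Gamma^s,\,\gamma_R^s,\qquad abd(\gamma_R^s),\qquad abd(\beta_R^s),\\
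&\leftarrow not\,\gamma_R^s\quad\text{if }R\in Q_s,\\
&\leftarrow\gamma_R^s,\,not\,\beta_R^s\quad\text{if }R\notin Q_s.
\end{aligned}
$$

Let $\Delta$ consist of all atoms $\gamma_R^s$, $\beta_R^s$ and $\overline{\beta_R^s}$.

A consistent answer set of $\Pi_s$ selects a program $J_s\subseteq U$ by its $\beta$-atoms and a program $K_s$ by its $\gamma$-atoms, where $Q_s\subseteq K_s\subseteq J_s\cup Q_s$. It also contains a copy of a member of $AS(K_s)$. Every such selection occurs.

Answer sets with different $J_s$ are incomparable on $\Delta$. So an answer set of $\Pi_s$ is $\Delta$-maximal iff $K_s\in J_s\circ Q_s$. The programs $\Pi_s$ have disjoint languages. Hence an answer set of their union is $\Delta$-maximal iff this condition holds for every $s$.

It remains to link the steps. Fix any $S_0\in AS(P,h)$. Add $O(t|U|)$ rules deriving a new atom $err$ exactly when $J_1\neq P$ or some $J_{s+1}\ne K_s$. Each of them detects one mismatch, as in $err\leftarrow\beta_R^{s+1},\,not\,\gamma_R^s$. Also add

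$$L\leftarrow L^t,\,not\,err\quad(L\in\mathcal L_U),\qquad\qquad L\leftarrow err\quad(L\in S_0).$$

These rules extend each consistent answer set uniquely and consistently, without changing its part in $\Delta$. If $err$ is false in a $\Delta$-maximal answer set, then $P,K_1,\ldots,K_t$ is a run, and the projection to $\mathcal L_U$ is an answer set of $K_t$. Every run and every answer set of its outcome arise in this way. If $err$ is true, the projection is $S_0$. ∎

Suppose that $\|U\|=O(m)$ and that $h$ consists of $\ell$ simple rounds over $U$. Theorem 5.2 gives size $O(\ell m^2)$. If $U$ is not-free, Theorem 3.3 reduces this to $O(m^2)$. In general the factor $\ell$ cannot be removed, by this or any other form of representation.

**Theorem 5.3 (histories cannot be compressed).** *For every $n\ge1$ there are an ELP $U$ of size $O(n)$ with one occurrence of NAF, a consistent set $P\subseteq U$ of facts, and simple rounds $\rho_0,\rho_1$ over $U$ such that:*

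1. *For words $w$ of a given length $\ell$, the set $AS(P,\rho_w)$ determines the last $\min(\ell,2^n)$ letters of $w$.*
2. *For $1\le\ell\le2^n$, any binary encoding from which $AS(P,\rho_w)$ can be recovered uses at least $\ell$ bits for some $w$ of length $\ell$. This holds even if $U,P,\rho_0,\rho_1$ and $\ell$ are known to the decoder.*
3. *For $1\le\ell\le2^n$, there is a word $w$ of length $\ell$ such that every pair $(\Pi,\Delta)$ representing $(P,\rho_w)$ has $\|\Pi\|=\Omega(\ell/\log(\ell+n))$.*

*Proof.* Let $N=2^n$. Use an automaton with states $0,\ldots,N$ and start state 0. From 0 it can stay in 0 on either letter, and can also move to 1 on the letter 1. From $q$ with $1\le q<N$ it moves to $q+1$, and from $N$ it moves to 0. Its size is $O(n)$.

For $1\le q\le\min(\ell,N)$, we have $q\in Reach(w)$ iff the $q$-th letter from the end of $w$ is 1. Theorem 4.1(1) gives the first assertion.

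For $\ell\le N$ there are therefore $2^\ell$ different sets $AS(P,\rho_w)$. Only $2^\ell-1$ binary strings are shorter than $\ell$, which gives the second assertion.

After its auxiliary atoms are renamed, a pair $(\Pi,\Delta)$ with $\|\Pi\|=q$ can be written with $O(q\log(q+n))$ bits. The third assertion follows from the second. ∎

On these histories, Theorem 5.2 is thus optimal up to a factor polynomial in $n$.

## 6 Computational complexity

Sakama and Inoue's decision problems concern a single update and lie in the polynomial hierarchy. We consider the following problem about sequences.

**Establishment:** Given a consistent program $P$, a finite set $\mathcal Q$ of consistent programs, and a literal $G$, does some history over $\mathcal Q$ establish $G$ from $P$?

The first lemma uses the standard technique of Meyer and Stockmeyer (1972). We include the argument for our form of automata.

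**Lemma 6.1 (acceptance).** *Deciding whether a given automaton accepts some word is EXPSPACE-hard.*

*Proof.* Fix a deterministic one-tape machine that decides an EXPSPACE-complete language in exponential space, and take an input. Write each configuration as a string of length $N=2^p\ge2$, where $p$ is polynomial in the input length. The string consists of a separator followed by the tape cells, with the state attached to the scanned cell.

Let halting configurations repeat forever, and let $a_0a_1\cdots$ be the concatenation of the successive configurations. There is a fixed function $f$ such that

$$a_{i+N}=f(a_{i-1},a_i,a_{i+1})\qquad(i\ge1).$$

Together with $a_0,\ldots,a_N$, these equations determine the sequence.

The automaton reads symbols $b_0b_1\cdots$ in a binary code of fixed length. Its main branch compares $b_0,\ldots,b_N$ with $a_0,\ldots,a_N$ and remembers the last three symbols. It is good when it has seen the accepting state and has met no mismatch or invalid code.

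After reading $b_{i+1}$ with $i\ge1$, the main branch may nondeterministically turn into a checker. The checker stores $f(b_{i-1},b_i,b_{i+1})$, counts $N-1$ further symbols, and compares the stored symbol with $b_{i+N}$. It is good unless this comparison has failed.

A word is accepted iff its complete symbols form a prefix of $a_0a_1\cdots$ containing the accepting state. The states have $O(p)$ bits, and the transitions are computable in polynomial time. So a circuit for them can be constructed in polynomial time. ∎

**Theorem 6.2 (complexity with NAF).** *Establishment is EXPSPACE-complete. Hardness holds when $|\mathcal Q|=3$, all programs are ELPs, and $I$ is the only rule with NAF.*

*Proof.* Hardness follows from Lemma 6.1 and Theorem 4.2.

For membership, let $m$ be the number of rules in the input. Guess the history one update at a time, storing only the current set of outcomes as a table of $2^m$ bits. The next table and the entailment of $G$ can be computed by exhaustive search in exponential time. Nondeterministic exponential space equals EXPSPACE by Savitch's theorem. ∎

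Without NAF the problem is still hard when the number of update programs is unbounded. The proof uses initial facts that are never inserted again, so Theorem 3.3 does not apply to it.

**Theorem 6.3 (complexity without NAF).** *Establishment is NEXPTIME-complete when $P$ and all members of $\mathcal Q$ are not-free. Hardness holds for ELPs.*

*Proof.* For membership, guess a history of length less than $3\,(|\mathcal Q|+1)!$, which suffices by Theorem 3.4. Compute its outcomes step by step, each step in exponential time.

For hardness we use succinct 3-colourability, which is NEXPTIME-complete (Papadimitriou and Yannakakis 1986). The input is a circuit $E(x,x')$ describing the edges of a graph on $\{0,1\}^n$. The question is whether the graph has a proper colouring with colours $1,2,3$. By adding one bit, we may assume that $0^n$ is isolated.

The idea is that a history must visit and colour the vertices, while each run can monitor one edge.

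*Actions.* An action $(i,b,c)$, where $1\le i\le n$, $b\in\{0,1\}$ and $c\in\{1,2,3\}$, sets bit $i$ of the current position to $b$ and paints the resulting position with colour $c$. Its *level* is $i$. A further action $stop$ has level $n+1$ and does not move. The initial position is $0^n$.

Put $z_i^1=z_i$ and $z_i^0=\neg z_i$, and let $Z(x)$ be the set of these literals that describes the position $x$. Define

$$W_1=\emptyset,\qquad W_i=\{z_1^1,\ldots,z_{i-2}^1,\,z_{i-1}^0\}\quad(2\le i\le n+1).$$

An action of level $i$ is *legal* at $x$ if $Z(x)\cap W_i=\emptyset$. This condition has the same value before and after the action. The action $stop$ is legal only at $0^{n-1}1$.

The legal changes of position form the Gray code path, which runs through all of $\{0,1\}^n$ from $0^n$ to $0^{n-1}1$. This is clear for $n=1$. For larger $n$, each value of the last bit gives a copy of the path for $n-1$, and the two copies are joined only at their ends $0^{n-2}1$.

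*The programs.* Take atoms $u_i^b$ and $v_i^b$ for two vertices, and write $X_u(x)$ and $X_v(x)$ for the corresponding dual-rail codes. Let $B$ contain rules without NAF that compute the monotone functions

$$at_u=\bigwedge_i\bigvee_b(u_i^b\wedge z_i^b),\qquad at_v=\bigwedge_i\bigvee_b(v_i^b\wedge z_i^b).$$

Let it also contain the dual-rail circuit for $E$ on the $u$- and $v$-atoms, with positive output $edge$. Finally, let it contain

$$
\begin{aligned}
&\leftarrow on_a,\,on_{a'} &&(a\ne a'), &&(7)\\
&\leftarrow u_i^0,u_i^1,\qquad\leftarrow v_i^0,v_i^1,\qquad\leftarrow col_c,col_{c'} &&(c\ne c'), &&(8)\\
&\leftarrow legal,\,on_a,\,L &&(a\text{ of level }i,\ L\in W_i), &&(9)\\
&\leftarrow ok_\tau,\,on_a,\,col_c,\,edge,\,at_\tau &&(a=(i,b,c),\ \tau\in\{u,v\}), &&(10)\\
G&\leftarrow on_{stop},\,legal,\,ok_\tau &&(\tau\in\{u,v\}). &&(11)
\end{aligned}
$$

The update programs are $Q_a=B\cup\{on_a,z_i^b\}$ for $a=(i,b,c)$, and $Q_{stop}=B\cup\{on_{stop}\}$. The initial program $P$ consists of the facts $Z(0^n)$, $legal$, $ok_u$, $ok_v$, and all $u_i^b$, $v_i^b$ and $col_c$. All these programs are consistent.

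A history is a sequence of actions and determines positions $x^0,x^1,\ldots$, whether or not the actions are legal. In every run, the position facts of $K_s$ form a subset of $Z(x^s)$. The other facts of $P$ never return once deleted.

*A colouring gives a history.* Let $\chi$ be a proper colouring. Walk along the path, painting each new position according to $\chi$, and then stop. Consider any run.

Suppose that a fact $F\in\{legal,ok_u,ok_v\}$ is deleted at step $s$. By maximality, $K_s\cup\{F\}$ is inconsistent. So the rest of the body of a constraint (9) or (10) containing $F$ holds in $Cn(K_s)$. By (7), that constraint belongs to the current action. For $F=legal$ this is impossible, since every action is legal.

Suppose that $ok_u$ is deleted at position $x$ and $ok_v$ at position $x'$. The programs at those steps include $X_u(x)\cup\{col_{\chi(x)}\}$ and $X_v(x')\cup\{col_{\chi(x')}\}$, respectively. All these facts must belong to $K_1$. By (8), $\chi(x)=\chi(x')$, and $K_1$ has no other $u$- or $v$-facts. The atom $edge$ was derived from a subset of $X_u(x)\cup X_v(x')$, so $E(x,x')$ holds by monotonicity. This contradicts the choice of $\chi$.

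Hence every outcome contains $legal$ and one of $ok_u,ok_v$, and it entails $G$ by (11).

*A history gives a colouring.* Let a history with actions $a_1,\ldots,a_t$ establish $G$. By (7) and (11), it ends with $stop$. For any vertices $x,x'$ and colour $c$, put

$$Y=X_u(x)\cup X_v(x')\cup\{col_c\}.$$

Each program $Q_{a_s}\cup Z(x^s)\cup Y$ is consistent. By the extension property and induction, there is a run with $K_s\supseteq Z(x^s)\cup Y$ for all $s$.

Its outcome entails $G$, so $legal$ is never deleted. By (9), all actions are legal. The history therefore traverses the whole path and paints every vertex except possibly the isolated vertex $0^n$.

For each painted vertex $x$, let $\chi(x)$ be any colour it receives. Suppose that $E(x,x')$ holds and $\chi(x)=\chi(x')=c$. By (10), the run for the corresponding $Y$ loses both $ok_u$ and $ok_v$. Its outcome does not entail $G$, a contradiction. So the graph is 3-colourable. ∎

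For the graph without edges, this construction has $k=6n+1$ update programs and needs a history of length at least $2^n$. An exponential dependence on $k$ in Theorem 3.4 is therefore unavoidable.

**Proposition 6.4 (few update programs).** *Establishment is in $\Pi_3^P$ if $|\mathcal Q|\le2$. It is also in $\Pi_3^P$ if all programs are not-free and $|\mathcal Q|$ is bounded by a constant.*

*Proof.* By Proposition 4.3 and Theorem 3.4, only polynomially many histories of polynomial length have to be considered. To verify that none establishes $G$, guess for each of them a run whose outcome does not entail $G$. Consistency and non-entailment for disjunctive programs are in $\Sigma_2^P$ (Eiter and Gottlob 1995), and so is the existence of a larger consistent candidate at a given step. The runs can therefore be checked in polynomial time with a $\Sigma_2^P$ oracle. ∎

Table 1 collects these results. Its $\Pi_3^P$ entries are upper bounds only.

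**Table 1.** Complexity of establishment

| Number of update programs | Without NAF | With NAF |
|---|---|---|
| at most 2 | in $\Pi_3^P$ | in $\Pi_3^P$ |
| at most $k$, for fixed $k\ge3$ | in $\Pi_3^P$ | EXPSPACE-complete |
| unbounded | NEXPTIME-complete | EXPSPACE-complete |

## 7 Related work

### 7.1 Flocks and iterated revision

Keeping all solutions and updating each separately is the *flock* approach of Fagin *et al.* (1986). They compare batch and successive updates and study the equivalence of flocks under future updates. The proofs in Section 3 use only finiteness and the closure of consistency under subsets. They therefore also apply to insertions into finite first-order theories. We are not aware of earlier versions of Theorems 3.3 and 3.4 in that setting.

Eiter and Gottlob (1996) study the complexity of iterated revision when the sequence of revisions is part of the input. In the establishment problem the sequence has to be found, and it may be doubly exponentially long.

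Cadoli *et al.* (1999) give lower bounds, under complexity-theoretic assumptions, on the size of revised propositional knowledge bases relative to the size of the whole input. Theorem 5.3 is unconditional and concerns a different resource: the memory needed when a small set of rules is inserted many times. Liberatore (2024) asks when a revision can be dropped from a history. His results concern lexicographic revision of orderings on models.

### 7.2 Sequences of logic program updates

The closest study is that of Eiter *et al.* (2005), on temporal reasoning about evolving logic programs. For abductive theory updates of ELPs, with all choices of solutions considered, they note that entailment after a *given* sequence is $\Pi_2^P$-complete. For reasoning about all future updates, they give general conditions yielding bounds from PSPACE to 2-EXPSPACE. In particular, they obtain PSPACE for propositional update policies in their language EPI. Theorem 6.2 shows that this last bound cannot extend to theory updates with all solutions retained, even for a plain reachability question.

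Slota and Leite (2013) solve the state condensing problem for two rule update semantics, replacing a sequence by a single program of a richer class. Theorem 5.3 limits any such condensation for theory updates. It does so even if only the current answer sets are to be preserved.

In the dynamic logic programs of Alferes *et al.* (2000), an earlier copy of a repeated rule is redundant. Whatever it rejects is also rejected by the later copy, and it is rejected whenever the later copy is. One round therefore erases the past. So although that semantics is defined on histories, and theory updates are defined on the current program alone, it is the outcomes of theory updates that can retain a long history of repeated rules.

### 7.3 Automata and planning

The automata used here are classical. Cycles of different lengths are the usual source of long periods in unary automata (Chrobak 1986). The automaton in Theorem 5.3 is the textbook example for the subset construction. Establishment is analogous to conformant planning, which is EXPSPACE-complete (Haslum and Jonsson 1999).

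In those settings, arbitrary transitions can be written down directly. A theory update adds the same rules on every branch and deletes only what consistency requires. The contribution of Section 4 is that this restricted operation suffices with one NAF-literal, either in simple rounds or with three update programs. Section 3 shows that neither simulation is possible without NAF.

## 8 Conclusion

We have examined how far Sakama and Inoue's representation of the solutions of a theory update extends to sequences of updates on finite ground programs. It extends with size linear in the length of the sequence. For not-free programs, everything before the last two rounds can be discarded. With one NAF-literal, the outcomes can record exponentially many rounds and can cycle with a doubly exponential period. Thus the step from the monotonic insertions of Fagin *et al.* to nonmonotonic programs changes the long-term behaviour of updates, although the definition stays the same.

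We have not determined the constants in the exponents of Theorems 5.1 and 5.3, or closed the polynomial gap between Theorems 5.2 and 5.3. It would also be useful to find natural classes of programs in which consistency is not closed under subsets, but a bounded number of rounds still determines the outcomes.

## References

Alferes, J. J., Leite, J. A., Pereira, L. M., Przymusinska, H. and Przymusinski, T. C. 2000. Dynamic updates of non-monotonic knowledge bases. *Journal of Logic Programming* 45.

Cadoli, M., Donini, F. M., Liberatore, P. and Schaerf, M. 1999. The size of a revised knowledge base. *Artificial Intelligence* 115.

Chrobak, M. 1986. Finite automata and unary languages. *Theoretical Computer Science* 47.

Eiter, T., Fink, M., Sabbatini, G. and Tompits, H. 2005. Reasoning about evolving nonmonotonic knowledge bases. *ACM Transactions on Computational Logic* 6. arXiv:cs/0209019.

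Eiter, T. and Gottlob, G. 1995. On the computational cost of disjunctive logic programming: propositional case. *Annals of Mathematics and Artificial Intelligence* 15.

Eiter, T. and Gottlob, G. 1996. The complexity of nested counterfactuals and iterated knowledge base revisions. *Journal of Computer and System Sciences* 53.

Fagin, R., Kuper, G. M., Ullman, J. D. and Vardi, M. Y. 1986. Updating logical databases. *Advances in Computing Research* 3.

Gelfond, M. and Lifschitz, V. 1991. Classical negation in logic programs and disjunctive databases. *New Generation Computing* 9.

Goldschlager, L. M. 1977. The monotone and planar circuit value problems are log space complete for P. *SIGACT News* 9.

Haslum, P. and Jonsson, P. 1999. Some results on the complexity of planning with incomplete information. In *Proceedings of the 5th European Conference on Planning*.

Liberatore, P. 2024. Can we forget how we learned? Doxastic redundancy in iterated belief revision. arXiv:2402.15445.

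Meyer, A. R. and Stockmeyer, L. J. 1972. The equivalence problem for regular expressions with squaring requires exponential space. In *Proceedings of the 13th Symposium on Switching and Automata Theory*.

Nair, M. 1982. On Chebyshev-type inequalities for primes. *American Mathematical Monthly* 89.

Papadimitriou, C. H. and Yannakakis, M. 1986. A note on succinct representations of graphs. *Information and Control* 71.

Sakama, C. and Inoue, K. 2003. An abductive framework for computing knowledge base updates. *Theory and Practice of Logic Programming* 3. arXiv:cs/0405076.

Slota, M. and Leite, J. 2013. On condensing a sequence of updates in answer-set programming. In *Proceedings of the 23rd International Joint Conference on Artificial Intelligence*.
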